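# Bayes-Optimal AUC and BER under Arbitrary Corruption: Sharp Evaluation from Two Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The best area under the ROC curve (AUC) and the best balanced error rate (BER) attainable on a task can be estimated from corrupted soft labels, provided that the corruption preserves the order of the class posterior. With one hard label per instance, this proviso cannot be verified. We show that a second hard label makes verification possible, and we determine how precisely. **(i) Optimal length.** We construct finite-sample confidence intervals for both optima that are valid for every distribution and every instance-dependent corruption. When the order is preserved, their length is optimal at each individual distribution, up to constants and a parametric term. With two labels, the optimal AUC can be certified at rate $n^{-1/2}$ if and only if the log-odds have a cube-integrable density. For Gaussian classes with a shared covariance this condition holds, whereas the best rate for the optimal BER is $n^{-2/5}$. **(ii) Optimal constant.** For AUC with a continuous posterior density, we find the exact asymptotic efficiency bound for assumption-free upper confidence bounds, and we attain it.

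## 1 Introduction

Before spending more effort on a classifier, one would like to know how much better any classifier could be. The answer is useful only if it can be trusted: a ceiling that is estimated too low makes an improvable model look finished.

We consider binary classification with posterior $\eta(x)=\mathbb P(y=1\mid x)$ and class prior $\theta=\mathbb E\eta\in(0,1)$. Write $\mathrm{BER}^*$ for the smallest average of the two class-wise error rates, and $\mathrm{AUC}^*$ for the largest AUC of any scoring function.

Ishida et al. (2023) estimated the Bayes error from exact soft labels, and Ushio et al. (2025) allowed an unknown increasing distortion. Ushio et al. (2026) treated $\mathrm{BER}^*$ and $\mathrm{AUC}^*$, with error bounds of order $n^{-1/3}$ under such a distortion. They also adapted the noise-injection score FeeBee (Renggli et al., 2021) to evaluate estimators when the optimum is unknown. As they note, their model excludes arbitrary instance-dependent corruption, and some biases escape their score.

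With single labels, distribution-free inference is severely limited (Antos et al., 1999; Barber, 2020). Existing inference on $\mathrm{AUC}^*$ therefore assumes an accurate regression estimate (Williamson et al., 2023), intervals that cover the posterior (Li and Engelhard, 2026), or special structure in the inputs (Li, 2026).

It is known that pairs of labels reveal the mean squared error of a predictor (Lee and Barber, 2021; Johnson et al., 2024; Ahdritz et al., 2025; Ciosek et al., 2026), and we use this idea. The closest bounds are those of Perez-Lebel et al. (2025), who control the regret of a threshold decision by the conditional variance of $\eta$ at the population level. Lin et al. (2026) give distribution-free intervals for threshold metrics from repeated labels without a score, but their rate does not vanish for a fixed number of labels per instance. These works do not determine how precisely either optimum can be certified from soft labels and a few hard labels.

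**Our contribution.** We answer this question for every posterior distribution, sample size and number of labels (Theorem 2). A single procedure is always valid, and it attains the limit whenever the soft labels are correctly ordered. For two labels, the optimal lengths are as follows.

| Law of $\eta$ | $\mathrm{AUC}^*$ | $\mathrm{BER}^*$ |
|---|---|---|
| Worst case | $n^{-1/4}$ | $n^{-1/4}$ |
| Continuous density, positive at $\theta$ | $n^{-1/2}$ | $n^{-2/5}$ |
| Length $O(n^{-1/2})$ is possible if and only if | the log-odds have an $L^3$ density | $\mathbb E(\eta-\theta)^{-2}<\infty$ |

We also bound the length when the order is violated (Theorem 4), and we find the exact constant for AUC (Theorem 5).

Several tools are borrowed. Judging an interval at each individual distribution follows Cai et al. (2013). Pairing a linear statistic with a least favorable perturbation follows Donoho and Liu (1991). Our regret bound is a weighted form of the comparison inequalities of Audibert and Tsybakov (2007) and Clémençon et al. (2008). The martingale treatment of isotonic regression is in the style of Durot (2002). The efficiency lower bound uses the classical method of one-sided local perturbations (van der Vaart, 1998, Chapter 25; Rieder, 2000).

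## 2 Evaluation from one hard label

Each instance $x$ has a real soft label $\xi$, which may be any random function of $x$. It also has $k$ hard labels $y^{(1)},\dots,y^{(k)}$, which are independent $\mathrm{Bernoulli}(\eta(x))$ variables given $(x,\xi)$. Their mean is $\bar y$. We observe the soft and hard labels of $2n$ independent instances.

The joint law $P$ of $(\xi,\eta)$ is arbitrary. We call it *order-preserving* if $\eta=g(\xi)$ for some nondecreasing $g$. This includes $\xi=f(\eta)$ for every strictly increasing $f$.

A closed interval computed from the data, possibly with randomization, is *honest* if it contains the optimum with probability at least $1-\delta$ under **every** $P$. We fix $\delta\in(0,1/4]$.

Honest intervals are exactly what the evaluation of estimators requires. The distance from any estimate to the farther endpoint of an honest interval bounds its true error, and overstates that error by at most the interval's length. Conversely, an error bound that is valid under every $P$ defines an honest interval.

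The next statement is a form of the known impossibility phenomenon.

**Proposition 1.** *Let $k=1$. Under every $P$, with probability at least $1-2\delta$, an honest interval for $\mathrm{BER}^*$ contains $[0,\mathrm{BER}^*]$. Likewise, an honest interval for $\mathrm{AUC}^*$ contains $[\mathrm{AUC}^*,1]$.*

The proof gives a perfectly separable task with the same data distribution as $P$. Every score computed from the data and injected noise has the same law on both tasks.

## 3 Evaluation from two or more hard labels

We first construct the interval. We then characterize the optimal length, and finally consider noisy corruption.

Let $\mu$ be the law of $\eta$, and put $v(u)=u(1-u)$. Let $\rho$ be the point mass at $\theta$ for BER, and let $\rho=\mu$ for AUC. Define
$$S=\iint (z-c)_+\,d\mu(z)\,d\rho(c).$$
The expressions for the optima in Ushio et al. (2026) can be written as
$$\mathrm{BER}^*=\frac12-\frac{S}{2v(\theta)},\qquad \mathrm{AUC}^*=\frac12+\frac{S}{2v(\theta)}.\tag{1}$$

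### 3.1 The interval

We recalibrate the soft labels and measure their performance. Pairs of hard labels then bound what remains to be gained, with more weight on the instances where an error would matter most.

Write $\langle a\rangle=\frac1n\sum_{i=1}^n a_i$, with operations on vectors taken coordinatewise. Put
$$\lambda=\frac1{k\sqrt n},\qquad L=\log\frac7\delta,\qquad \varepsilon=\sqrt{\frac L{2n}}.$$

**Calibration.** Break ties in $\xi$ with independent uniform variables. On the first $n$ instances, compute the mean label $\hat\theta$ and the isotonic regression of $\bar y$ on $\xi$. Index the other instances by $i=1,\dots,n$. Let $u_i$ be the fitted value at the nearest calibration point to the left of $\xi_i$, or the smallest fitted value if there is no such point.

**Point estimate.** For BER, let $\hat\rho$ be the point mass at $\hat\theta$, and set
$$\hat S=\langle \mathbf 1[u>\hat\theta](\bar y-\hat\theta)\rangle .$$
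For AUC, let $\hat\rho$ be the empirical law of the $u_i$, and set
$$\hat S=n^{-2}\sum_{i,j}\mathbf 1[u_i>u_j](\bar y_i-\bar y_j).$$

**Weights.** Put $\hat h_i(r)=r\,\hat\rho([u_i-r,u_i+r])$ and
$$b_i(w_i)=\sup_{0\le r\le2}\{\hat h_i(r)-w_ir^2\},\qquad s(w)=\lambda\langle w^2v(u)^2\rangle^{1/2}.$$
Let $\hat w$ be the least-norm minimizer of the convex function $\langle b(w)\rangle+s(w)$ over $[0,\sqrt n]^n$.

**Remaining gain.** Compute
$$V_i=\frac1{k(k-1)}\sum_{j\ne l}(y_i^{(j)}-u_i)(y_i^{(l)}-u_i),$$
$$G=\inf_{c>0}\Big\{2\langle b(\hat w\wedge c)\rangle+16\langle(\hat w\wedge c)V\rangle\Big\}+96\Big(\sqrt L\,s(\hat w)+\frac L{\sqrt n}\Big).$$

**Output.** In (1), let $S$ range over $[\hat S-3\varepsilon,\ \hat S+G_++3\varepsilon]$, and let $\theta$ range over $[\hat\theta-\varepsilon,\hat\theta+\varepsilon]\cap(0,1)$. Keep the pairs with $0\le S\le v(\theta)$. Output the smallest closed interval $I$ containing the resulting values.

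### 3.2 The optimal length

Let $h(u,r)=r\,\rho([u-r,u+r])$, and define
$$\psi_t(u)=\sup_{r>0}\min\Big\{h(u,r),\ \frac{v(u)^2h(u,r)^2}{nk^2\,t\,r^4}\Big\},\qquad R=\inf\{t>0:\mathbb E\psi_t(\eta)\le t\}.\tag{2}$$
The number $R$ depends only on $n$, $k$, $\mu$ and the metric.

**Theorem 2.** *For either metric and all $n\ge1$ and $k\ge2$, the following hold.*

*(a) The interval $I$ is honest.*

*(b) If $P$ is order-preserving, then with probability at least $1-\delta$,*
$$|I|\le \frac{C_\delta}{\theta(1-\theta)}\big(R+n^{-1/2}\big),$$
*where $C_\delta$ depends only on $\delta$.*

*(c) If $P$ is any law with $R\ge4n^{-1/2}$, then every honest interval $I'$ satisfies, with $P$-probability at least $1-3\delta$,*
$$|I'|\ge\frac{\delta R}{50\,\theta(1-\theta)}.$$

The competitor $I'$ may be designed for the particular $P$, while $I$ knows neither $\mu$ nor the distortion. Proposition 1 and part (c) remain true if the inputs are observed, provided that they have an atomless law on a standard Borel space (Appendix A).

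**Corollary 3.** *In (b)–(d), fix $\mu$ and $k\ge2$, and let $n\to\infty$.*

*(a) Always $R\le(nk^2)^{-1/4}$. This order is attained for AUC if $\mu$ has an atom in $(0,1)$, and for BER if it has an atom at $\theta$.*

*(b) At an order-preserving $P$, honest intervals for $\mathrm{AUC}^*$ of length $O_P(n^{-1/2})$ exist if and only if the law of $\log\frac{\eta}{1-\eta}$, restricted to $0<\eta<1$, has a density in $L^3(\mathbb R)$.*

*(c) The corresponding condition for $\mathrm{BER}^*$ is $\mathbb E(\eta-\theta)^{-2}<\infty$.*

*(d) If $\mathbb P(|\eta-\theta|\le r)\asymp r^a$ as $r\to0$, with $0\le a<2$, then for BER we have $R\asymp(nk^2)^{-(1+a)/(4+a)}$.*

In the Gaussian mixtures of Ushio et al. (2026), the log-odds have a bounded density and $a=1$. The lengths are then $n^{-1/2}$ for AUC and $n^{-2/5}$ for BER. Both are of smaller order than the earlier error bound $n^{-1/3}$, which held only if the order was preserved.

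### 3.3 Noisy corruption

Coverage does not depend on how the $u_i\in[0,1]$ are obtained. Any predictor trained on the first half can be used, including one that sees the inputs. Define
$$\Omega(\Delta)=\inf_{c>0}\Big\{\mathbb E\sup_{r\ge0}\,[h(\eta,r)-cr^2]+c\Delta^2\Big\}.$$

**Theorem 4.** *Let $P$ be arbitrary, and suppose that $\mathbb E(u_1-\eta_1)^2\le\Delta^2$. With probability at least $1-\delta$,*
$$|I|\le\frac{C_\delta}{\theta(1-\theta)}\big(R+\Omega(\Delta)+n^{-1/2}\big).$$
*Always $\Omega(\Delta)\le\Delta$. If $\mu$ has a density bounded by $M$, then $\Omega(\Delta)\le2M\Delta^2$ for AUC and $\Omega(\Delta)\le2M^{1/3}\Delta^{4/3}$ for BER.*

The procedure does not need to know $\Delta$. For isotonic regression, one can take
$$\Delta^2=\inf_{g\text{ nondecreasing}}\mathbb E(\eta-g(\xi))^2+Cn^{-2/3}.$$
This is the least-squares oracle inequality for convex classes of $[0,1]$-valued functions with $L^2$ entropy $O(1/\epsilon)$ (Koltchinskii, 2011, Section 5.1). Monotone functions form such a class (van der Vaart and Wellner, 1996, Theorem 2.7.5).

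In the noisy model of Ushio et al. (2026), $\xi=f(\eta)+\text{noise}$, with $f'\ge\gamma$ and noise variance at most $\sigma^2$. Taking $g=f^{-1}$ bounds the infimum by $\sigma^2/\gamma^2$. For a bounded density, the lengths are therefore of order at most
$$n^{-1/2}+(\sigma/\gamma)^2\quad\text{for AUC},\qquad n^{-2/5}+(\sigma/\gamma)^{4/3}\quad\text{for BER}.$$

## 4 The exact constant for AUC

Now let $k=2$, and let $N$ be the total number of instances. Any scoring function gives a lower confidence bound for $\mathrm{AUC}^*$, so the difficulty lies in the upper bound. Call $U_N$ *asymptotically honest* if
$$\liminf_{N\to\infty}\ \inf_Q\ Q\big(U_N\ge\mathrm{AUC}^*(Q)\big)\ge1-\delta,$$
where $Q$ ranges over all laws. Let $z_\delta=\Phi^{-1}(1-\delta)$, with $\Phi$ the standard normal distribution function.

Suppose that $\mu$ has a continuous density on $[0,1]$. Define
$$\phi(z)=\mathbb E|z-\eta|,\qquad \omega(u)=\sup_{z\in[0,1]\setminus\{u\}}\frac{\phi(z)-\phi(u)-\phi'(u)(z-u)}{(z-u)^2},$$
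$$\tau^2=\frac{\operatorname{Var}\Big[\phi(\eta)+\phi'(\eta)(\bar y-\eta)-\frac{S(1-2\theta)}{v(\theta)}\bar y\Big]+\mathbb E\big[\omega(\eta)^2v(\eta)^2\big]}{4v(\theta)^2}.\tag{3}$$

**Theorem 5.** *Let $P$ be order-preserving, with a continuous posterior density on $[0,1]$.*

*(a) Every asymptotically honest $U_N$ satisfies, for all $x\ge0$,*
$$\limsup_{N\to\infty} P\big(\sqrt N(U_N-\mathrm{AUC}^*)\le x\big)\le\Phi(x/\tau-z_\delta).$$

*(b) There is an asymptotically honest $U_N$, not depending on $P$, such that under every such $P$,*
$$\sqrt N(U_N-\mathrm{AUC}^*)\xrightarrow{d}\mathcal N(z_\delta\tau,\tau^2).$$

The first term in (3) is the asymptotic variance of the empirical AUC of the true posterior. The second is the exact cost of making no assumption. For uniform $\mu$, the two terms are $4/45$ and $2/15$, so removing all assumptions multiplies the margin by $\sqrt{5/2}\approx1.58$.

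## 5 Conclusion

One hard label per instance cannot confirm an estimate of the optimal AUC or BER. Two labels give intervals that are valid under arbitrary corruption and, for correctly ordered soft labels, have optimal length at each distribution.

There are several limitations. The second label must be a conditionally independent draw from the target posterior. The constants in Theorem 2 are not optimized, and its bounds match only up to the additive parametric term. We prove no matching lower bound for the noise term in Theorem 4, and we report no experiments.

## A Supplementary for Section 2

*Proof of Proposition 1.* Draw $(\xi,\eta)\sim P$ and replace $\eta$ by a $\mathrm{Bernoulli}(\eta)$ variable. The resulting law $Q$ has $\mathrm{BER}^*=0$ and $\mathrm{AUC}^*=1$. The pair $(\xi,y)$ has the same law under $P$ and $Q$. Apply honesty under both laws and take a union bound. ∎

**Observed inputs.** Here and in Appendix B.4, the alternative $Q$ has posterior $H(x,U)$, where $U$ is an independent uniform variable. Both comparisons of data distributions remain valid when $x$ is revealed. It therefore suffices to show that honesty for posteriors depending on $x$ alone implies coverage under $Q$.

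Split the input space into $m$ cells of equal probability. Draw an independent uniform $U_j$ for each cell, and use the posterior $H(x,U_j)$ on cell $j$. After averaging over the $U_j$, the data law is within total variation $2n^2/m$ of that under $Q$, because the two can be coupled unless two inputs share a cell.

Each moment of the new posterior is a sum of $m$ independent terms in $[0,1/m]$, and its mean is the corresponding moment under $Q$. Hence the posterior law converges weakly in probability to that under $Q$. By (1), the optimum converges too. Letting $m\to\infty$, the interval meets any given neighborhood of the optimum of $Q$ with $Q$-probability at least $1-\delta$. Since the interval is closed, coverage follows.

## B Supplementary for Section 3

Put $d_i=\eta_i-u_i$. In B.1, B.3 and B.6, "conditionally" means given the calibration half and all $(u_i,\eta_i)$. The symbol $\lesssim$ hides constants depending only on $\delta$.

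### B.1 Coverage

Let $\bar S$ be $\hat S$ with $\eta_i$ in place of $\bar y_i$. Let $S_n=\langle(\eta-\hat\theta)_+\rangle$ for BER, and $S_n=n^{-2}\sum_{i,j}(\eta_i-\eta_j)_+$ for AUC.

**Lemma 6.** *For every $w\ge0$,*
$$0\le S_n-\bar S\le2\langle b(w)\rangle+8\langle wd^2\rangle.$$

*Proof.* For real $a,a'$,
$$0\le a_+-a\mathbf 1[a'>0]\le|a-a'|\,\mathbf 1\big[|a'|\le|a-a'|\big].$$
For BER, take $a=\eta_i-\hat\theta$ and $a'=u_i-\hat\theta$. The right side is then $\hat h_i(|d_i|)$.

For AUC, take $a=\eta_i-\eta_j$ and $a'=u_i-u_j$. The right side is at most $\sum_{l\in\{i,j\}}2|d_l|\,\mathbf 1[|u_i-u_j|\le2|d_l|]$.

In both cases, averaging gives $0\le S_n-\bar S\le\frac2n\sum_i\hat h_i(2|d_i|)$. Now use $\hat h_i(r)\le b_i(w_i)+w_ir^2$. ∎

Expanding $y_i^{(j)}-u_i=(y_i^{(j)}-\eta_i)+d_i$ shows that, conditionally,
$$\mathbb EV_i=d_i^2,\qquad \operatorname{Var}V_i=\frac{4d_i^2v(\eta_i)}k+\frac{2v(\eta_i)^2}{k(k-1)}\le\frac{8v(u_i)^2}{k^2}+3d_i^2.\tag{4}$$
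The inequality uses $v\le1/4$ and $v(\eta_i)\le v(u_i)+|d_i|$.

**Lemma 7.** *With conditional probability at least $1-e^{-L}$, for all $c>0$,*
$$\langle(\hat w\wedge c)d^2\rangle\le2\langle(\hat w\wedge c)V\rangle+12\big(\sqrt L\,s(\hat w)+L/\sqrt n\big).$$

*Proof.* Fix $0<a\le1/(6\sqrt n)$. We have $a\hat w_i\le1/6$ and $d_i^2-V_i\le5/4$. Since $e^x\le1+x+x^2$ for $x\le1$, (4) gives
$$\mathbb E\exp\Big\{a\hat w_i\big(d_i^2/2-V_i\big)-8a^2\hat w_i^2v(u_i)^2/k^2\Big\}\le1.$$
Multiply these independent factors in increasing order of $\hat w_i$, and apply Ville's maximal inequality. With probability at least $1-e^{-L}$, for all $t$,
$$\big\langle\hat w\,\mathbf 1[\hat w\le t]\,(d^2/2-V)\big\rangle\le8an\,s(\hat w)^2+\frac L{an}.$$
Choose $an=\min\{\sqrt{L/8}/s(\hat w),\ \sqrt n/6\}$. The right side is then at most $6\sqrt L\,s(\hat w)+6L/\sqrt n$.

Finally, average over $t$ with the probability density $ct^{-2}$ on $[c,\infty)$. This turns $\hat w\,\mathbf 1[\hat w\le t]$ into $\hat w\wedge c$. ∎

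*Proof of Theorem 2(a).* Lemmas 6 and 7 give $0\le S_n-\bar S\le G$, except with probability $e^{-L}$. By the inequalities of Hoeffding and McDiarmid, each of
$$|\hat\theta-\theta|,\qquad|\hat S-\bar S|,\qquad|S_n-\mathbb E[S_n\mid\hat\theta]|$$
exceeds $\varepsilon$ with probability at most $2e^{-L}$. Also, $|\mathbb E[S_n\mid\hat\theta]-S|$ is at most $|\hat\theta-\theta|$ for BER, and equals $S/n\le\varepsilon$ for AUC. Thus the true pair $(S,\theta)$ is among those defining $I$, except with probability $7e^{-L}=\delta$. ∎

### B.2 The error of isotonic regression

Assume that $P$ is order-preserving, and put $A(u)=\arcsin\sqrt u$.

**Lemma 8.** *Let $0<a<a'<1$ and $D=(A(a')-A(a))^2$. Call an instance misplaced if its posterior is at most $a$ and its fitted value is at least $a'$.*

*(a) Given the soft labels and tie-breaking variables, the probability that at least $m$ calibration instances are misplaced is at most $e^{-mkD}$.*

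*(b) A new instance is misplaced with probability at most $\frac1n\big(1+\frac1{kD}\big)$.*

*The same bounds hold for posterior at least $a'$ and fitted value at most $a$.*

*Proof.* (a) Sort the calibration instances. Those with posterior at most $a$ are the first $J$. Suppose that at least $m\ge1$ are misplaced, and let $j_0\le J-m+1$ be the first index with fitted value at least $a'$.

Partial sums of an isotonic fit never exceed those of the data, and the two agree just before each jump of the fit. Hence $\sum_{j=j_0}^J(\bar y_j-a')\ge0$.

Let $K$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Bernoulli}(a')\,\|\,\mathrm{Bernoulli}(a))$. Choose the Chernoff parameter $x>0$ with $\log(1-a+ae^x)-xa'=-K$. Then
$$\prod_{j=J-l+1}^J\exp\{xk(\bar y_j-a')+kK\},\qquad l=0,\dots,J,$$
is a supermartingale, and on our event it reaches $e^{mkK}$. By Ville's inequality, this has probability at most $e^{-mkK}$. Jensen's inequality gives
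$$K\ge-2\log\Big(\sqrt{aa'}+\sqrt{(1-a)(1-a')}\Big)=-2\log\cos\sqrt D\ge D.$$

(b) Let $E_m$ be the event that the new instance has posterior at most $a$ and exactly $m$ calibration instances with posterior at most $a$ lie to its right. At most one of the $n+1$ instances can occupy this position, so exchangeability gives $\mathbb P(E_m)\le1/(n+1)$.

On $E_m$, if the new instance is misplaced, so are those $m$ instances. By (a), the total probability is at most $\frac1n\sum_{m\ge0}e^{-mkD}\le\frac1n(1+\frac1{kD})$.

The reversed statements follow by exchanging left with right and $y$ with $1-y$. ∎

Let $T_i=|A(u_i)-A(\eta_i)|\le\pi/2$. If $T_i>t$, two consecutive multiples of $t/2$ lie strictly between $A(u_i)$ and $A(\eta_i)$. There are at most $\pi/t$ such pairs, so
$$\mathbb P(T_i>t)\lesssim\frac1{nt}+\frac1{nkt^3}.\tag{5}$$
Define
$$\alpha_i=2T_i\mathbf 1[T_i\le1/k],\qquad\beta_i=\alpha_i^2/2+T_i\mathbf 1[T_i>1/k].$$
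Integrating (5) gives
$$\mathbb E\alpha_i^4\lesssim\int_0^{1/k}\Big(\frac{t^2}n+\frac1{nk}\Big)dt\lesssim\lambda^2,\qquad \mathbb E\beta_i^2\lesssim\frac1n+\int_{1/k}^2\Big(\frac1n+\frac1{nkt^2}\Big)dt\lesssim\frac1n.\tag{6}$$

Taylor's formula for $\sin^2$ gives $|d_j|\le\min\{T_j,\ 2\sqrt{v(u_j)}\,T_j+T_j^2\}$. If $|u_j-u_i|\le r$, then $\sqrt{v(u_j)}\le\sqrt{v(u_i)}+\sqrt r$. Since also $\sqrt r\,\alpha_j\le r+\alpha_j^2/4$, we obtain
$$|d_j|\le\sqrt{v(u_i)}\,\alpha_j+\beta_j+r\qquad\text{whenever }|u_j-u_i|\le r.\tag{7}$$

### B.3 The length of the interval

It suffices to bound $G$. Indeed, let $x_l=S_l/(2v(\theta_l))\in[0,1/2]$, for $l=1,2$, come from two retained pairs. Then $2v(\theta_1)|x_1-x_2|\le|S_1-S_2|+|\theta_1-\theta_2|$. Using $v(\theta)\le v(\theta_1)+|\theta-\theta_1|$, we get
$$2v(\theta)|I|\le G_++9\varepsilon+|\hat\theta-\theta|.\tag{8}$$

Let $\zeta=|\hat\theta-\theta|$ for BER. For AUC, let $\zeta$ be the largest discrepancy, over intervals, between $\mu$ and the empirical law of $\eta_1,\dots,\eta_n$. In both cases $\mathbb E\zeta\lesssim n^{-1/2}$; for AUC this is the Dvoretzky–Kiefer–Wolfowitz inequality.

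Call a vector $e$ *admissible* if $e_i\ge|d_i|$ and, for every $r\ge0$, the mean of $|d_j|$ over $J_i(r)=\{j:|u_j-u_i|\le r\}$ is at most $e_i+r$.

**Lemma 9.** *Let $e$ be admissible and $a,c\ge0$. If $h(\eta_i,r)\le a+cr^2$ for all $r\ge0$, then*
$$b_i(18c)\le a+18c\,e_i^2+4\zeta.$$

*Proof.* Since $(3r+3e_i)^2\le18(r^2+e_i^2)$, it suffices to prove $\hat h_i(r)\le h(\eta_i,3r+3e_i)+4\zeta$ for $0<r\le2$.

For AUC, at least half of the $j\in J_i(r)$ satisfy $|d_j|\le2(e_i+r)$, and hence $|\eta_j-\eta_i|\le3r+3e_i$. Therefore
$$|J_i(r)|/n\le2\mu([\eta_i-3r-3e_i,\ \eta_i+3r+3e_i])+2\zeta.$$
Multiply by $r$.

For BER, the claim is immediate if $r<\zeta$ or $\hat h_i(r)=0$. Otherwise $|\eta_i-\theta|\le e_i+2r$, so $h(\eta_i,3r+3e_i)\ge r=\hat h_i(r)$. ∎

**Population weights.** Set $t=R+n^{-1/2}$, $\kappa=\lambda^2/t$ and $\psi=\psi_t$. Since $\psi_t$ is nonincreasing in $t$, we have $\mathbb E\psi(\eta)\le t$.

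Define $w^\circ(u)=\sqrt{\psi(u)/\kappa}\,/\,v(u)$, with $w^\circ=\infty$ at $0$ and $1$. For each $r>0$, one of the two terms of the minimum in (2) is at most $\psi(u)$. Hence
$$h(u,r)\le\psi(u)+w^\circ(u)r^2.\tag{9}$$
If $0\le w_i\le\min\{18w^\circ(\eta_i),\sqrt n\}$ for all $i$, then $v(u_i)\le v(\eta_i)+|d_i|$ gives
$$s(w)\le18\sqrt{t\langle\psi(\eta)\rangle}+\sqrt{n^{-1/2}\langle wd^2\rangle}.\tag{10}$$
Note also that $b_i(\sqrt n)\le n^{-1/2}$, because $\hat h_i(r)\le r$.

**Maximal averages.** Sort the indices by $u_i$, so that each $J_i(r)$ is an interval of indices. Let $(\mathcal Mf)_i$ be the largest mean of $|f|$ over an interval of indices containing $i$. The Hardy–Littlewood inequality states that $\langle(\mathcal Mf)^p\rangle\le C_p\langle|f|^p\rangle$ for $p>1$.

*Proof of Theorem 2(b).* By (7), the vector $e=\sqrt{v(u)}\,\mathcal M\alpha+\mathcal M\beta$ is admissible. By (6) and Markov's inequality, with probability at least $1-\delta/2$,
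$$\langle(\mathcal M\alpha)^4\rangle\lesssim\lambda^2,\quad\langle(\mathcal M\beta)^2\rangle\lesssim n^{-1},\quad\langle\psi(\eta)\rangle\lesssim t,\quad\zeta+|\hat\theta-\theta|\lesssim n^{-1/2}.$$
On this event, Cauchy–Schwarz shows that every $w\in[0,\sqrt n]^n$ satisfies
$$\langle wd^2\rangle\le\langle we^2\rangle\le2\langle w^2v(u)^2\rangle^{1/2}\langle(\mathcal M\alpha)^4\rangle^{1/2}+2\sqrt n\,\langle(\mathcal M\beta)^2\rangle\lesssim s(w)+n^{-1/2}.\tag{11}$$

Take $w_i=\min\{18w^\circ(\eta_i),\sqrt n\}$. By (10) and (11), $s(w)\lesssim t+\sqrt{t(s(w)+t)}$, so $s(w)\lesssim t$. By (9) and Lemma 9,
$$\langle b(w)\rangle\le\langle\psi(\eta)\rangle+\langle we^2\rangle+4\zeta+n^{-1/2}\lesssim t.$$

The minimizer therefore satisfies $\langle b(\hat w)\rangle+s(\hat w)\lesssim t$, and (11) gives $\langle\hat wd^2\rangle\lesssim t$. By (4), $\langle\hat wV\rangle$ has conditional mean $\lesssim t$, and its conditional variance is at most
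$$8s(\hat w)^2+3n^{-1/2}\langle\hat wd^2\rangle\lesssim t^2.$$
Chebyshev's inequality gives $\langle\hat wV\rangle\lesssim t$, except with probability $\delta/2$. Taking $c=\sqrt n$ in the definition of $G$ yields $G\lesssim t$. Now apply (8). ∎

### B.4 The lower bound

*Proof of Theorem 2(c).* Now set $t=3R/4\ge3n^{-1/2}$ and $\kappa=\lambda^2/t$. Then $\mathbb E\psi_t(\eta)>t$.

**Construction.** Radii $r\ge v(u)/(2k)$ contribute at most $4k^2\kappa=4/(nt)\le4t/9$ to the supremum in (2). Since $h(u,\cdot)$ is right-continuous, the supremum may be restricted to rational radii. We can therefore choose a measurable $r=r(u)\in(0,v(u)/(2k))$, for $0<u<1$, such that
$$m(u)=\min\{h(u,r),\ \kappa v(u)^2h(u,r)^2/r^4\}$$
satisfies $\mathbb Em(\eta)\ge t/2$. Here $m(0)=m(1)=0$. Put
$$a=\frac{\delta t}{8\,\mathbb Em(\eta)}\le\frac\delta4,\qquad q(u)=a\min\{1,\ \kappa v(u)^2h(u,r)/r^4\},$$
with $q(0)=q(1)=0$. Then
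$$q\,h(u,r)=a\,m(u),\qquad q^2r^4/v(u)^2\le a^2\kappa\,m(u).\tag{12}$$

Under $Q$, draw $(\xi,u)\sim P$ and let the posterior be $u+Z$. Here $Z$ equals each of $\pm2r(u)$ with probability $q(u)/2$, and is zero otherwise. The posterior stays in $[0,1]$, and $\theta$ is unchanged.

**The optimum moves.** For every $c$,
$$\mathbb E[(u+Z-c)_+\mid u]-(u-c)_+=\frac q2(2r-|u-c|)_+\ge\frac{qr}2\,\mathbf 1[|u-c|\le r].$$
For AUC, Jensen's inequality gives $S(Q)=\mathbb E(u+Z-u'-Z')_+\ge\mathbb E(u+Z-u')_+$, where primes denote an independent copy. So for both metrics, integrating over $c\sim\rho$ and using (12),
$$S(Q)-S(P)\ge\frac a2\,\mathbb Em(\eta)=\frac{\delta t}{16}.$$
By (1), the two optima differ by at least $3\delta R/(128v(\theta))\ge\delta R/(50v(\theta))$.

**The data distributions are close.** Reveal $(\xi,u)$, and let $Z_1,Z_2$ be independent copies of $Z$ given $u$. The conditional chi-square divergence of the labels under $Q$ from those under $P$ is
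$$\mathbb E\Big(1+\frac{Z_1Z_2}{v(u)}\Big)^k-1\le q^2\Big(\cosh\frac{4kr^2}{v(u)}-1\Big)\le\frac{16k^2q^2r^4}{v(u)^2},$$
where we used $4kr^2/v(u)\le1$. By (12), its mean is at most
$$16k^2a^2\kappa\,\mathbb Em(\eta)=\frac{2a\delta}n\le\frac{\delta^2}{2n}.$$

The two samples of size $2n$ thus have Kullback–Leibler divergence at most $\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta$. Under $P$, an honest interval therefore contains both optima with probability at least $1-3\delta$. ∎

### B.5 Proof of Corollary 3

Write $\kappa=\lambda^2/t$.

(a) Since $h(u,r)\le r$, we have $\psi_t\le\kappa^{1/3}$, which equals $t$ at $t=\sqrt\lambda$. At an atom of the stated kind, the choice $r=\kappa^{1/3}$ gives $\mathbb E\psi_t(\eta)\ge c_\mu\kappa^{1/3}$ with $c_\mu>0$.

(b, c) Let $H(u)=v(u)\sup_{r>0}h(u,r)/r^2$, with $H(0)=H(1)=0$, and let $\Gamma^2=\mathbb EH(\eta)^2$. As $\kappa\downarrow0$, we have $\psi_t/\kappa\uparrow H^2$. For $t=x\lambda$, monotone convergence gives $\mathbb E\psi_t(\eta)/t\to\Gamma^2/x^2$. Hence $k\sqrt n\,R\to\Gamma\in[0,\infty]$. By Theorem 2, length $O_P(n^{-1/2})$ is attainable exactly when $\Gamma<\infty$. Here we use that the failure probabilities in B.3 can be made arbitrarily small by enlarging the constant.

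For BER, $H(u)=v(u)/|u-\theta|$, which gives (c).

For AUC, let $\nu$ be the restricted law of the log-odds, and let $\nu^*(l)=\sup_{r>0}\nu([l-r,l+r])/r$. If $r\le v(u)/2$, the derivative of the logit on $[u-r,u+r]$ lies between $2/(3v(u))$ and $2/v(u)$. Larger radii contribute at most $2$ to $H(u)$. Thus $1+H(u)\asymp1+\nu^*(\operatorname{logit}u)$, and $\Gamma<\infty$ is equivalent to $\int(\nu^*)^2d\nu<\infty$.

If $\nu$ has an $L^3$ density, this integral is finite by the Hölder and Hardy–Littlewood inequalities. Conversely, the differentiation theorem for measures shows that $\nu^*=\infty$ almost everywhere with respect to the singular part of $\nu$. It also shows that $\nu^*$ dominates the density of the absolutely continuous part. Finiteness therefore forces an $L^3$ density.

(d) For BER,
$$\psi_t(u)=\min\{(\kappa v(u)^2)^{1/3},\ \kappa v(u)^2/(u-\theta)^2\}.$$
The region $|u-\theta|\le\kappa^{1/3}$ contributes order $\kappa^{(1+a)/3}$ to the expectation. The $j$-th dyadic shell outside it contributes at most order $2^{-j(2-a)}\kappa^{(1+a)/3}$. Solving $t\asymp(\lambda^2/t)^{(1+a)/3}$ gives the claim. ∎

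### B.6 Proof of Theorem 4

Use $t$, $\psi$ and $w^\circ$ from B.3. Let $a_c(u)=\sup_{r\ge0}[h(u,r)-cr^2]$, and choose $c>0$ such that
$$B:=t+\mathbb Ea_c(\eta)+c\Delta^2\le2t+\Omega(\Delta).$$
The vector $e=\mathcal Md$ is admissible. By Markov's inequality, with probability at least $1-\delta/2$,
$$\langle\psi(\eta)\rangle+\langle a_c(\eta)\rangle+c\langle e^2\rangle+\zeta+|\hat\theta-\theta|\lesssim B.$$

Take $w_i=\min\{18w^\circ(\eta_i),18c,\sqrt n\}$. Lemma 9 and (10) give $\langle b(w)\rangle+s(w)\lesssim B$, so the same holds for $\hat w$.

Put $w'=\hat w\wedge18c$. Then $b_i(w_i')\le b_i(\hat w_i)+b_i(18c)$, so Lemma 9 gives $\langle b(w')\rangle\lesssim B$. Moreover, $s(w')\le s(\hat w)$ and $\langle w'd^2\rangle\le18c\langle e^2\rangle\lesssim B$. As in B.3, Chebyshev's inequality gives $\langle w'V\rangle\lesssim B$, except with probability $\delta/2$. Hence $G\lesssim B$, and (8) proves the length bound.

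Finally, $a_c\le1/(4c)$ gives $\Omega(\Delta)\le\Delta$. Suppose that the density is at most $M$. For AUC, $a_{2M}=0$. For BER, $a_c(u)\le\frac1{4c}\mathbf 1[|u-\theta|\le1/c]$, so $\mathbb Ea_c(\eta)\le M/(2c^2)$. Take $c=(M/\Delta^2)^{1/3}$. ∎

## C Supplementary for Section 4

For a law $\nu$ on $[0,1]$ with distribution function $F_\nu$, put
$$\phi_\nu(z)=\int|z-c|\,d\nu(c),\qquad S(\nu)=\frac12\int\phi_\nu\,d\nu=\int_0^1F_\nu(1-F_\nu).$$
The right derivative of $\phi_\nu$ is $2F_\nu-1$. Since $\int\phi_\nu\,d\mu=\int_0^1(F_\mu+F_\nu-2F_\mu F_\nu)$, any two laws satisfy
$$\int\phi_\nu\,d\mu=S(\mu)+S(\nu)+\int_0^1(F_\mu-F_\nu)^2.\tag{13}$$

Let $D(z,u)=\phi(z)-\phi(u)-\phi'(u)(z-u)$. If $\mu$ has a continuous density $p$, then
$$\frac{D(z,u)}{(z-u)^2}=2\int_0^1(1-t)\,p(u+t(z-u))\,dt.\tag{14}$$
The right side is continuous on $[0,1]^2$. In particular, $\omega$ is continuous, $\omega\ge p$, and $\tau>0$.

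### C.1 Proof of Theorem 5(a)

Let $a=S(1-2\theta)/v(\theta)$, and define
$$c_0(u)=\frac{\phi(u)-au-(2S-a\theta)}{2v(\theta)},\qquad c_1(u)=\frac{\phi'(u)-a}{2v(\theta)},\qquad c_2(u)=\frac{\omega(u)}{2v(\theta)}.$$
For $u\sim\mu$, we have $\mathbb Ec_0=0$ and $\tau^2=\mathbb E[c_0^2+c_1^2v/2+c_2^2v^2]$.

Fix a small $\gamma>0$, and let $\chi(u)=\mathbf 1[\gamma\le u\le1-\gamma]$. Let $z(u)$ maximize (14) among the multiples of $\gamma$ in $[0,1]$ at distance at least $\gamma$ from $u$. Call the maximum $\omega_\gamma(u)$. Then $\omega_\gamma\to\omega$ uniformly as $\gamma\to0$.

**The perturbation.** For small $\epsilon>0$, define $Q_\epsilon$ as follows. Draw $(\xi,u)$ from $(1+\epsilon c_0(u))\,dP$, and let the posterior be $u+Z$. With probability $\epsilon\chi c_2v^2/(z(u)-u)^2$, set $Z=z(u)-u$. Otherwise, give $Z$ the value that makes $\mathbb E[Z\mid u]=\epsilon\chi c_1v/2$. This value is $O(\epsilon)$ and vanishes when $\chi=0$, so the posterior stays in $[0,1]$. Moreover,
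$$\mathbb E[Z^2\mid u]=\epsilon\chi c_2v^2+O(\epsilon^2).$$

**The likelihood ratio.** For one observation, the ratio with respect to $P$ is
$$(1+\epsilon c_0)\,\mathbb E_Z\prod_{j=1}^2\Big(1+\frac{Z(y^{(j)}-u)}{v(u)}\Big)=1+\epsilon\ell_\gamma+O(\epsilon^2),$$
uniformly, where
$$\ell_\gamma=c_0+\chi c_1(\bar y-u)+\chi c_2(y^{(1)}-u)(y^{(2)}-u).$$
This score is bounded and centered. Its variance $\sigma_\gamma^2$ tends to $\tau^2$ as $\gamma\to0$.

**The optimum.** Let $\mu_\epsilon$ be the new posterior law. Since $p$ is bounded, $\|F_{\mu_\epsilon}-F_\mu\|_\infty=O(\epsilon)$. By (13), $S(\mu_\epsilon)-S(\mu)=\int\phi\,d(\mu_\epsilon-\mu)+O(\epsilon^2)$. Expanding (1) gives
$$\mathrm{AUC}^*(Q_\epsilon)-\mathrm{AUC}^*(P)=\int c_0\,d\mu_\epsilon+O(\epsilon^2)=\epsilon m_\gamma+O(\epsilon^2),$$
where
$$m_\gamma=\mathbb E\Big[c_0^2+\frac{\chi c_1^2v}2+\frac{\chi c_2v^2\omega_\gamma}{2v(\theta)}\Big]\longrightarrow\tau^2\qquad(\gamma\to0).$$

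**The test.** Take $\epsilon=t/\sqrt N$ with $t>x/m_\gamma$. Reject $Q_\epsilon$ when $\sqrt N(U_N-\mathrm{AUC}^*(P))\le x$. By honesty, this test has asymptotic level at most $\delta$.

The log-likelihood ratio of $Q_\epsilon^N$ to $P^N$ is asymptotically normal with variance $t^2\sigma_\gamma^2$. Its limiting mean is $t^2\sigma_\gamma^2/2$ under $Q_\epsilon$ and $-t^2\sigma_\gamma^2/2$ under $P$. By the Neyman–Pearson lemma, the limiting power at $P$ is at most $\Phi(t\sigma_\gamma-z_\delta)$. Let $t\downarrow x/m_\gamma$, and then $\gamma\to0$. ∎

### C.2 Proof of Theorem 5(b)

**Construction.** Calibrate as in Section 3.1 on $n=\lceil N/\log N\rceil$ instances. Compute $u_i$ and $V_i$ on the remaining $N'=N-n$.

Let $\hat\mu$ be the empirical law of the $n$ fitted calibration values, whose mean is $\hat\theta$. Write $\hat F=F_{\hat\mu}$, $\hat\phi=\phi_{\hat\mu}$ and $\hat\phi'=2\hat F-1$. Define $\hat D\ge0$ from $\hat\phi$ as $D$ was defined from $\phi$. Put
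$$\hat\omega(u)=\sup_{z\in[0,1]\setminus\{u\}}\frac{(\hat D(z,u)-N^{-0.55})_+}{(z-u)^2}.$$

If $\hat\theta\in\{0,1\}$ or $\sup\hat\omega>\log N$, output $U_N=1$. Otherwise, let $\hat x=S(\hat\mu)/(2v(\hat\theta))\in[0,1/2]$ and
$$W_i=\hat\phi(u_i)+\hat\phi'(u_i)(\bar y_i-u_i)+\hat\omega(u_i)V_i-S(\hat\mu)-2\hat x\big\{v(\hat\theta)+(1-2\hat\theta)(\bar y_i-\hat\theta)\big\}.$$
Let $\bar W$ and $\hat\sigma$ be the sample mean and standard deviation of the $W_i$. Output
$$U_N=\frac12+\hat x+\sup_{\substack{0<t<1\\|t-\hat\theta|\le N^{-0.3}}}\frac{Y}{2v(t)},\qquad Y=\bar W+\frac{z_\delta\hat\sigma+1/\log N}{\sqrt{N'}},$$
truncated above at $1$.

**Honesty.** Let $\mathbb E_c$ denote expectation given the calibration sample. Under any law, (13) gives
$$\mathbb E_cW_1=2v(\theta)\big(\mathrm{AUC}^*-\tfrac12-\hat x\big)+B_N,\tag{15}$$
where
$$B_N=\int_0^1(\hat F-F_\mu)^2+\mathbb E_c\big[\hat\omega(u_1)d_1^2-\hat D(\eta_1,u_1)\big]-2\hat x(\theta-\hat\theta)^2.$$
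Uniformly over laws, $|\hat\theta-\theta|\le N^{-0.3}$ with probability tending to one. On that event,
$$B_N\ge-N^{-0.55}-N^{-0.6}=-o\big(N^{-1/2}/\log N\big).$$

Given the calibration sample, the $W_i$ are independent, identically distributed and bounded by $O(\log N)$. Let $\sigma_W$ be their conditional standard deviation. Then $|\hat\sigma^2-\sigma_W^2|=O_P(N^{-1/2}\log^2N)$, so $|\hat\sigma-\sigma_W|=o_P(1/\log N)$, uniformly over laws.

If $\sigma_W\le(\log N)^{-2}$, use Chebyshev's inequality. Otherwise, use the Berry–Esseen theorem, whose error is then $O(N^{-1/2}\log^3N)$. In both cases,
$$Y\ge\mathbb E_cW_1+\frac1{2\sqrt{N'}\log N}$$
with probability at least $1-\delta-o(1)$, uniformly. Taking $t=\theta$ and using (15) proves honesty.

**Limit law.** Let $P$ be as in the theorem. Apply Lemma 8(a), in both directions, to consecutive multiples of $N^{-0.3}$, with $m=\lceil N^{0.65}\rceil$. Each failure probability is at most $\exp(-N^{0.05})$, and $m/n=o(N^{-0.3})$. A union bound, the Dvoretzky–Kiefer–Wolfowitz inequality and the boundedness of $p$ give
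$$e_N:=\|\hat F-F_\mu\|_\infty=O_P(N^{-0.3}).$$

Since $|\hat D(z,u)-D(z,u)|\le4e_N|z-u|$, we have
$$\hat\omega\le\omega+4e_N^2N^{0.55}=\omega+o_P(1).$$
Restricting the supremum to $|z-u|\ge N^{-0.1}$ and using the continuity of (14) gives $\hat\omega\ge\omega-o_P(1)$. Both bounds are uniform in $u$. In particular, the exceptional output $U_N=1$ has vanishing probability.

By (5), $\mathbb Ed_1^2\le\mathbb ET_1^2=O(n^{-2/3})$. Since $0\le\hat D(\eta_1,u_1)\le N^{-0.55}+\hat\omega(u_1)d_1^2$, it follows that $B_N=o_P(N^{-1/2})$.

The functions $\hat\phi,\hat\phi',\hat\omega$ converge uniformly in probability to the continuous functions $\phi,\phi',\omega$, and $d_1\to0$ in probability. Given $\eta$, the product $(y^{(1)}-\eta)(y^{(2)}-\eta)$ is centered, has variance $v(\eta)^2$, and is uncorrelated with $\bar y$. Hence $\sigma_W^2\to4v(\theta)^2\tau^2$ in probability.

Finally, $\mathrm{AUC}^*-\frac12-\hat x=O_P(N^{-0.3})$, so $Y=O_P(N^{-0.3})$. Replacing $t$ by $\theta$ in $U_N$ therefore changes it by $O_P(N^{-0.6})$. By (15),
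$$\sqrt N(U_N-\mathrm{AUC}^*)=\frac{\sqrt{N'}(\bar W-\mathbb E_cW_1)+z_\delta\hat\sigma}{2v(\theta)}+o_P(1).$$
By the conditional Berry–Esseen bound, the right side converges in distribution to $\mathcal N(z_\delta\tau,\tau^2)$. ∎
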